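# The Cost of Causal Structure Recovery without Pure Children or Non-Gaussianity

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhang and Liu (2024) recover linear latent variable models in two cases. One needs a pure child for every latent variable, and the other needs partial non-Gaussianity. We ask what it costs to give up both. Let $k$ be the number of latent variables measured only by a single pseudo-pure pair. For rank-faithful models of bounded degree, given the exact covariance and the measurement model, we find the skeleton up to $O(k)$ spurious edges in polynomial time. In time $2^{O(k)}\mathrm{poly}(n)$ we find a list that contains the true Markov equivalence class. Under the randomized Exponential Time Hypothesis, both bounds have the optimal order in $k$. The hard models are Gaussian and identifiable, and they satisfy every other assumption of both cases. If one further graphical assumption of the second case is dropped, we obtain an unconditional bound: detecting an edge of constant weight can require $\Omega(2^k)$ samples, for almost all parameters in a box of fixed width.

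## 1 Introduction

Methods for learning causal relations among latent variables have steadily lowered their demands on the measurements. Silva et al. (2006) used three pure children per latent variable, and Xie et al. (2020) used two together with non-Gaussian noise. Li et al. (2024) observed that a *pseudo-pure pair*, two children joined by an edge, can replace two pure children. In their Case I, each latent variable keeps one pure child. In their Case II, certain pairs have non-Gaussian noise.

It is natural to look for a third case that needs neither. Some Gaussian models with pseudo-pure pairs are not identifiable (Xie et al., 2023), but many are, and one might hope to recover those efficiently when the graph is sparse. We show how far this hope can be realized.

The relevant quantity is the number $k$ of *bare* latent variables, those measured by one pseudo-pure pair and nothing else. Case I has $k=0$. We assume rank faithfulness throughout and prove three results.

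1. **Upper bounds (Theorem 1).** Suppose the degree is bounded, and the exact covariance and the measurement model are given. Each bare variable then costs at most a constant number of spurious edges. Alternatively, it costs a constant factor in the time needed to list candidates that include the truth.
2. **Matching lower bounds (Theorem 2).** Under the randomized Exponential Time Hypothesis, these costs cannot be avoided, even for identifiable models. In particular, such a list can be computed in polynomial time for $k=O(\log n)$, and for no larger order of $k$.
3. **An unconditional lower bound (Theorem 3).** On identifiable models of degree 10 that lack only the pure children of Case I, deciding one edge can take $\Omega(2^k)$ samples.

## 2 Preliminaries

A *model* consists of a DAG $\mathcal G$ on $n$ variables $\mathbf V=\mathbf L\cup\mathbf O$, in which no observed variable is a parent of a latent one. Each variable is a linear function of its parents plus an independent noise of finite positive variance. We write $\Sigma=\mathrm{Cov}(\mathbf O)$. Every variable counts as its own ancestor.

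**Definition 1.** *(Rank faithfulness) A model is rank-faithful if every vanishing minor of $\mathrm{Cov}(\mathbf V)$ vanishes for all edge weights and noise variances on $\mathcal G$.*

Almost all parameters are rank-faithful. For Gaussian noise, the condition implies ordinary faithfulness. It also justifies reading graphical facts from vanishing tetrads.

The following terms are those of Li et al. (2024). A *pure child* of $L\in\mathbf L$ is an observed child with no other neighbor, and two such children form a *pure pair*. A *pseudo-pure pair* consists of two adjacent observed children of $L$ with no neighbors besides $L$ and each other. Both kinds are *generalized pure pairs*.

**Definition 2.** *(Bare variable) The indicators of $L$ are its pure children and the members of its pseudo-pure pairs. The measurement model specifies the latent variables and all edges into indicators. A latent variable is bare if its indicators form exactly one pseudo-pure pair. The number of bare variables is $k$.*

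**Example 1.** Suppose the pair of a bare variable $X$ has total loadings $a\in\mathbb R^2$ and covariance $P$. Its errors have covariance $P-\mathrm{Var}(X)\,aa^\top$. The edge inside the pair allows these errors to be correlated, so the pair does not determine $\mathrm{Var}(X)$.

We keep the numbering of the assumptions in Li et al. (2024).

**Assumption 1.** *Every latent variable has a generalized pure pair of children and a latent neighbor. Every observed root has at least three children.*

**Assumption 2.** *(a) Every latent variable has a pure child. (b) Every latent $L$ has at least four neighbors. If these are exactly a latent $L'$, a pure pair and an observed $O$, then the neighbor set of $O$ is not $\{L,L'\}$.*

**Assumption 3.** *(a) Every generalized pure pair that overlaps no other has two non-Gaussian noises. (b) The parent $L$ of a pseudo-pure pair has a child $V_1$ outside that pair whose other parents are independent of $L$. If $L$ is a root, it has a second such child $V_2$ with $V_1\perp\!\!\!\perp V_2\mid L$.*

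Case I consists of Assumptions 1 and 2, and Case II of Assumptions 1 and 3.

**Definition 3.** *(Identifiability) An explanation of $\Sigma$ is a rank-faithful model that satisfies Assumption 1 and has observed covariance $\Sigma$. It is identifiable if all explanations of $\Sigma$ are Markov equivalent to it, up to renaming latent variables.*

Competing explanations may have any degree, any noise distribution and any number of latent variables. No sparsity principle is used to exclude them.

## 3 Recovery with Bare Latent Variables

### 3.1 Localizing the Edges

Let $\mathbf W$ be the set of variables that are not indicators, and let $C=\mathrm{Cov}(\mathbf W)$. Up to scaling, $\Sigma$ and the measurement model determine all of $C$ except $k$ diagonal entries. We therefore cannot test independence given a bare variable. Skipping these tests is costly: on a chain of bare variables it leaves $\Theta(k^2)$ spurious edges. We first use the off-diagonal entries to confine all edges to a sparse graph.

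**Definition 4.** *(Splitting) For $S\subseteq\mathbf W$, let $z(S)=|S|-\operatorname{rank}C_{\mathbf W\setminus S,\,S}$. The set $S$ splits if $z(S)=z(S_1)+z(S_2)$ for some partition of $S$ into nonempty sets $S_1,S_2$.*

**Lemma 1.** *Let $\Gamma$ be the graph of nonzero off-diagonal entries of $C^{-1}$, and suppose its degrees are less than $d$. Join two variables in a graph $H$ if they lie in a common set of size at most $d$ that does not split. Then $\Gamma\subseteq H$, and neighbors in $H$ are within distance $2d$ in $\Gamma$.*

### 3.2 Inferring the Causal Relations

The graph $H$ has bounded degree, so each bare variable spoils only a bounded number of the tests that remain to be run.

**Theorem 1.** *For every $\Delta$ there is a constant $c$ with the following property. Given $\Sigma$ and the measurement model of a rank-faithful model that satisfies Assumption 1 and has maximum degree at most $\Delta$, one can compute:*

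*(a) in polynomial time, a graph that contains the true skeleton and at most $ck$ other edges;*

*(b) in time $2^{ck}$ times a polynomial, a list of at most $2^{ck}$ candidates, one of which has exactly the true skeleton and v-structures.*

The noise distribution is arbitrary, and the polynomials depend on $\Delta$.

## 4 Lower Bounds

### 4.1 Layered Models

Both lower bounds use models for which we can control every competing explanation.

**Definition 5.** *(Layered model) A model is layered if its latent variables are partitioned into units and groups so that:*

1. *every observed variable is an indicator, and the indicators of each non-bare latent variable are three pure children;*
2. *every edge between different parts goes from a unit to a group;*
3. *each group has a tag, a unit consisting of one non-bare variable whose latent children are exactly that group;*
4. *each group member has parents in at least two units, and each unit member has a child in some group;*
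5. *bare variables lie in units, at most one per unit, and each has at least three children in groups.*

Layered models satisfy Assumptions 1 and 2(b). Let $Y$ be the vector of all group members, and let $R$ be its partial covariance matrix given all unit members. For a bare $X_i$, let $V_i$ be the rest of its unit, possibly empty. Using partial covariances, put
$$b_i=\mathrm{Cov}(Y,X_i\mid V_i),\qquad u_i=1/\mathrm{Var}(X_i\mid V_i).$$

**Lemma 2.** *Let $\mathcal M$ be a rank-faithful layered model, and let $\mathcal M'$ be any explanation of its $\Sigma$. After renaming and rescaling, $\mathcal M'$ has the same latent variables, and*
$$R'=R-\sum_i\delta_i\,b_ib_i^\top,\qquad \delta_i=u_i'-u_i. \tag{1}$$
*Moreover:*

*(a) $R'$ vanishes between different groups;*

*(b) on no group do the nonzero off-diagonal entries of $R'$ form a path on four vertices;*

*(c) if $\delta=0$, then $\mathcal M'$ is Markov equivalent to $\mathcal M$.*

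Part (a) lets us impose linear equations on the unknown $\delta_i$. Part (b) lets us require that one of three entries vanish, which encodes a clause.

### 4.2 The Cost in Computation

Call a CNF formula *regular* if each clause has one to three literals on distinct variables, each variable occurs in exactly three clauses, and any two clauses share at most one variable.

**Proposition 1.** *A randomized polynomial-time algorithm maps a regular formula $\varphi$ on $m$ variables to a rational $\Sigma$ and a measurement model with $k=37m$ and $n=O(m)$. With probability at least $0.99$, the following hold.*

1. *Every satisfying assignment $t$ gives a Gaussian explanation $\mathcal M(t)$ of $\Sigma$ with this measurement model. It has maximum degree at most 450 and satisfies Assumptions 2(b) and 3(b).*
2. *Each literal occurrence has its own known pair of latent variables, which is adjacent in $\mathcal M(t)$ exactly when $t$ makes the literal false.*
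3. *If $t$ is the only satisfying assignment, then $\mathcal M(t)$ is identifiable.*

The main difficulty is faithfulness. The matrix $\Sigma$ must be written down without knowing $t$, which forces algebraic relations among the parameters. We prove that these relations cause no additional minor to vanish.

The *randomized Exponential Time Hypothesis* (rETH) states that, for some $\eta>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\eta N})$.

**Theorem 2.** *Consider identifiable, rank-faithful Gaussian models of maximum degree at most 450 that satisfy Assumptions 1, 2(b) and 3(b). An algorithm receives the measurement model and a rational $\Sigma$ with $n^{O(1)}$ bits, and must succeed with probability $2/3$.*

*(a) Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds the skeleton.*

*(b) Under rETH, there is $c'>0$ such that no algorithm running in time $2^{c'k}n^{O(1)}$ outputs a list containing a graph within $c'k$ edges of the skeleton.*

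**Corollary 1.** *In the setting of Theorem 1, a list containing the true Markov equivalence class is computable in polynomial time when $k=O(\log n)$. Under rETH, this is impossible for $k\le f(n)\log n$ whenever $f(n)\to\infty$, even on the models of Theorem 2.*

### 4.3 The Cost in Samples

For $m\ge2$, let $\mathcal G_m$ have bare roots $T_j,U_j$ for $1\le j\le m$. Each root is a unit with latent children $Y_j,Y_{j+1},Y_{j+2}$. The groups are $\{Y_1,Y_2\},\{Y_3\},\dots,\{Y_{m+2}\}$. Add tags and indicators as in Definition 5, and add the edge $e:Y_1\to Y_2$. This graph is layered, with $k=2m$, $n=O(m)$ and maximum degree at most 10.

**Theorem 3.** *There is a box $\Theta_m$ of Gaussian models on $\mathcal G_m$, whose width in the coordinates of Appendix A.6 does not depend on $m$, with the following property. For almost every $\theta\in\Theta_m$ there is a Gaussian model $\theta'$ on $\mathcal G_m-e$ such that:*

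1. *both models are rank-faithful and identifiable;*
2. *all their absolute edge weights and noise variances lie in $[1/20,20]$;*
3. *any test that is correct with probability $2/3$ under both needs $\Omega(2^k)$ samples.*

The effect of deleting $e$ can be absorbed by changing the hidden variances along the chain. The only trace left is an exponentially small covariance at the far end.

### 4.4 Discussion

The models in Theorem 2 miss each case of Li et al. (2024) by one condition. Giving every bare variable a pure child restores Assumption 2. Making the noises of the pairs non-Gaussian restores Assumption 3.

Without identifiability, the list size in Theorem 1(b) is unavoidable unconditionally. Indeed, Proposition 1 applied to a formula with $2^{\Omega(m)}$ solutions gives $2^{\Omega(k)}$ explanations with different skeletons. Theorem 2 shows that the exponential cost persists when the answer is unique.

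The results have three restrictions. Theorem 1 takes the measurement model as input, and its list may include candidates that do not fit the data. Theorem 2 is a worst-case statement, so it does not exclude an algorithm that is fast for almost all parameters. Theorem 3 does hold for almost all parameters in a box, but its graphs violate Assumption 3(b).

## 5 Relation to Existing Work

The closest work is Li et al. (2024), whose characterization of generalized pure pairs we use. Later papers weaken the graphical conditions through rank constraints (Dong et al., 2024) or homologous surrogates (Li et al., 2025). Li and Liu (2025) give a polynomial-time algorithm under a pure-children assumption. Ng et al. (2024) show that score minimization identifies a Gaussian model up to algebraic equivalence, and Dai et al. (2026) characterize equivalence under non-Gaussian noise. These works give sufficient conditions or describe what is identifiable. To our knowledge, none gives a lower bound on the cost of recovering an identifiable model.

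A bare variable behaves like a variable measured with error of unknown variance. Zhang et al. (2017) give identifiability conditions in that setting, and Leonelli (2026) determines when a generic change of one variance preserves faithfulness to a DAG. For undirected models, Katiyar et al. (2019) treat trees. Zahin et al. (2022) recover the block structure of general graphs, but not the edges inside blocks. Lemma 1 also localizes those edges when the degree is bounded. Its first step is the nullity theorem (Fiedler & Markham, 1986), and the tests in Theorem 1 are those of the PC algorithm (Spirtes et al., 2000).

Chickering et al. (2004) prove hardness of finding a smallest DAG over the observed variables, to which the distribution need not be faithful. Under faithfulness and bounded degree, even the ancestral graph over the observed variables can be learned with polynomially many tests (Claassen et al., 2013). Theorem 2 shows that these two conditions do not make the latent structure tractable. The four-vertex obstruction in Lemma 2(b) is due to Pearl and Wermuth (1994).

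Schulman and Srivastava (2016) construct ill-conditioned effect identification problems, and Sankararaman et al. (2019) study the stability of parameter recovery in linear models. Both take the graph as known. Uhler et al. (2013) show that near-violations of faithfulness are common, which limits methods based on partial correlations. Theorem 3 concerns the graph itself and applies to every estimator.

## 6 Conclusion and Future Work

With bounded degree and a known measurement model, bare latent variables cost $\Theta(k)$ skeleton errors or a factor $2^{\Theta(k)}$ in time, where the lower bounds assume rETH. Two questions remain. The first is the smallest degree at which hardness appears, since we did not optimize the constant 450. The second is whether Assumption 3(b) rules out exponential sample complexity for typical parameters.

## A Proofs

We use three known facts.

**Fact 1** (Li et al., 2024, Theorem 1). *In a rank-faithful Gaussian model satisfying Assumption 1, the observed distribution determines the set of generalized pure pairs.*

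Replacing the noises by Gaussians of equal variance preserves all covariances. Hence all explanations of $\Sigma$ have the same generalized pure pairs.

**Fact 2** (Sullivant et al., 2010). *Each minor of $\mathrm{Cov}(\mathbf V)$ is a polynomial in the edge weights and noise variances. The edges in any of its monomials are those of two systems of vertex-disjoint directed paths. In particular, at most two of them enter any vertex.*

**Fact 3.** *In a rank-faithful model, let $\mathbf A$ be a possibly empty set that contains all its ancestors. Two variables outside $\mathbf A$ have nonzero partial covariance given $\mathbf A$ exactly when they have a common ancestor outside $\mathbf A$.*

This is the trek rule for the subgraph outside $\mathbf A$, combined with Definition 1.

### A.1 Proof of Lemma 1

Let $K=C^{-1}$. Let $Z(S)$ be the space of vectors $w$ such that both $w$ and $Kw$ are supported in $S$. The map $w\mapsto Kw$ identifies $Z(S)$ with the kernel of $C_{\mathbf W\setminus S,S}$, so $\dim Z(S)=z(S)$. For any partition of $S$ we have $Z(S_1)\oplus Z(S_2)\subseteq Z(S)$. Splitting means that equality holds for some partition.

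Let $S$ consist of $i$ and its $\Gamma$-neighbors, so that $S$ is the support of $Ke_i$. Then $e_i\in Z(S)$. If $S$ split with $i\in S_1$, disjointness of supports would give $e_i\in Z(S_1)$. This forces $S\subseteq S_1$, a contradiction. Thus $S$ does not split, and $\Gamma\subseteq H$.

Next, suppose $S=S_1\cup S_2$, where the parts are at $\Gamma$-distance at least 3. Write $w\in Z(S)$ as $w_1+w_2$ accordingly. The vectors $Kw_1$ and $Kw_2$ have disjoint supports, so both are supported in $S$. Since $Kw_1$ vanishes on $S_2$ and $Kw_2$ vanishes on $S_1$, we get $w_j\in Z(S_j)$. Hence $S$ splits.

A set that does not split is therefore connected by steps of length at most 2. If it has at most $d$ elements, they are within distance $2d$ of each other. ∎

### A.2 Proof of Theorem 1

Each indicator is a nonzero multiple of its latent parent plus an error independent of $\mathbf W$. The errors are independent except inside pseudo-pure pairs.

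For each latent $L$, choose an indicator $O_1$ and rescale $L$ so that its loading is 1. The off-diagonal entries of $C$ are then entries of $\Sigma$. If $L$ is not bare, it has an indicator $O_2$ whose error is independent of that of $O_1$. Let $O_3$ be an indicator of a latent neighbor. Then $\mathrm{Var}(L)=\Sigma_{12}\Sigma_{13}/\Sigma_{23}$, and the denominator is nonzero by Fact 3.

The set $\mathbf W$ contains all its ancestors, so $\Gamma$ is contained in its moral graph, which has degree at most $\Delta^2$. By rank faithfulness, $\Gamma$ contains the skeleton on $\mathbf W$. Lemma 1 with $d=\Delta^2+1$ gives, in polynomial time, a graph $H$ of degree at most $d^{2d}$ that contains this skeleton.

A *test* is a triple $(i,j,S)$ in which $i\ne j$ are within distance 2 in $H$, and $S$ is a set of other $H$-neighbors of $i$ or $j$. Its outcome is whether $\det C_{\{i\}\cup S,\{j\}\cup S}$ vanishes. By rank faithfulness, this happens exactly when $S$ d-separates $i$ and $j$.

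Two nonadjacent variables are d-separated by the parents of one of them. Hence the skeleton consists of the $H$-edges with no vanishing test. An unshielded triple $i-l-j$ is a v-structure exactly when $l$ lies outside a separating set of $i$ and $j$. The edges into indicators are given and create no v-structures. So the outcomes determine the Markov equivalence class.

An outcome can be computed unless $S$ contains a bare variable. Since $H$ has bounded degree, at most $ck$ tests are of this kind. Declaring them all nonvanishing proves (a). Trying all their outcomes proves (b). ∎

### A.3 Proof of Lemma 2

**The latent variables agree.** Call the indicators of one latent variable of $\mathcal M$ a *cluster*. By Fact 1, each cluster consists of indicators of a single latent variable of $\mathcal M'$. A cluster of size three consists of pure children, because its pairs overlap. By Assumption 1, every latent variable of $\mathcal M'$ is the parent of some cluster.

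Two clusters of size three cannot share a parent in $\mathcal M'$, as this would create a new pure pair. Suppose the clusters of a bare $X$ and another latent $V$ share one. In $\mathcal M$, choose a non-bare latent neighbor $Z'$ of $V$, and then a latent child $Z\notin\{V,Z'\}$ of $X$. Take one indicator of each of these four variables, and consider the minor with rows from $X,V$ and columns from $Z,Z'$. It is nonzero in $\mathcal M$, because the edges $XZ$ and $VZ'$ are disjoint. It is zero in $\mathcal M'$, because its rows are proportional. This is a contradiction.

Clusters therefore match the latent variables of the two models bijectively. Rescale so that one loading per cluster agrees. Covariances between distinct latent variables then agree. So do the other loadings, by comparison with an indicator of a neighbor. Variances of non-bare variables agree by the formula in A.2.

Different units are uncorrelated. Regressing $Y$ on the unit of $X_i$ removes from $\mathrm{Cov}(Y)$ the term $u_ib_ib_i^\top$ and a term that depends only on $V_i$. The vector $b_i$ does not involve $\mathrm{Var}(X_i)$. This proves (1).

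If $\delta=0$, all of $\mathrm{Cov}(\mathbf V)$ agrees. The two graphs then have the same d-separations, which proves (c).

**The layers agree.** We apply Fact 3 to both models. Suppose a group member $y$ is an ancestor of a unit member $x$ in $\mathcal M'$. The variable $y$ is correlated with some $x'$ in another unit. A common ancestor of $y$ and $x'$ is then a common ancestor of $x$ and $x'$, although these are uncorrelated. So the set $\mathbf A$ of unit members contains all its ancestors in $\mathcal M'$.

A tag is uncorrelated with the rest of $\mathbf A$, so it is a root of $\mathcal M'$. Its other latent descendants are therefore the variables correlated with it, namely its group. Hence $\mathcal M'$ has no edge between different groups, and Fact 3 gives (a).

Suppose $R'$ has the pattern $y_1-y_2-y_3-y_4$ on a group. Then $y_2$ and $y_3$ have a common ancestor in that group. It has nonzero partial covariance with both, so it is $y_2$ or $y_3$. By symmetry, say it is $y_2$. A common ancestor of $y_1$ and $y_2$ outside $\mathbf A$ is then also an ancestor of $y_3$. This contradicts $R'_{y_1y_3}=0$ and proves (b). ∎

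### A.4 Proof of Proposition 1

**Construction.** The construction is a rational function of real inputs, which we call *seeds*.

*Groups.* Each clause receives a group of four variables and a tag. Arrange the four variables in a path, and assign the literals to distinct edges of that path.

*Units.* Each variable $v$ of $\varphi$ receives 37 units $(X,V_1,V_2,V_3)$ with $X$ bare. Each unit has seeds $\gamma\in\mathbb R^3$ and a symmetric $3\times3$ matrix $Q$. For $t\in\{0,1\}$, put
$$x(0)=\frac{\gamma_1\gamma_2}{Q_{12}},\quad x(1)=\frac{\gamma_1\gamma_3}{Q_{13}},\quad h=\gamma^\top Q^{-1}\gamma,\quad u(t)=\frac1{x(t)-h},\quad s=u(1)-u(0).$$

*Links.* Let $D_v=\mathrm{diag}(s_1,\dots,s_{37})$. Take a $12\times37$ seed matrix $\Phi_v$, with rows indexed by the members of the three groups in which $v$ occurs. Orthogonalize its rows for the form $D_v$, using Gram–Schmidt without normalization. Then, for each literal edge $yy'$ of $v$, add a seed multiple of row $y$ to row $y'$. Call the result $B_v$, and its columns $b_i$. We extend vectors and matrices by zero to all of $Y$. The matrix
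$$J_v=B_vD_vB_v^\top=\sum_i s_ib_ib_i^\top$$
is supported on the diagonal and the three literal edges.

Conversely, any $B$ for which $BD_vB^\top$ is positive definite with this support arises from seeds. To see this, clear the three off-diagonal entries by row operations, and take the result as $\Phi_v$.

*Residuals.* For $t\in\mathbb R^m$, let $R(t)=R^0-\sum_vt_vJ_v$. The matrix $R^0$ has seeds on the diagonal and on path edges without a literal. On the edge of a literal that is true when $t_v=\tau$, it equals $\tau$ times the entry of $J_v$. It is zero elsewhere. On that edge we therefore have
$$R(t)_{yy'}=(\tau-t_v)(J_v)_{yy'}. \tag{2}$$

*Variables.* For Boolean $t$, define $\mathcal M(t)$ from independent Gaussians. In each unit of $v$, take $V\sim N(0,Q)$ and $E\sim N(0,1/u(t_v))$, and set $X=\gamma^\top Q^{-1}V+E$. Thus $\mathrm{Var}(X)=x(t_v)$. With a $12\times3$ seed matrix $\Lambda$ for each unit, set
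$$Y=\sum_{\text{non-tag units}}\big(\Lambda V+u(t_v)\,b\,E\big)+(\text{tag terms})+N(0,R(t)).$$
The variances and coefficients of the tags are seeds, as are the loadings and noise variances of pure children. The pair of $X$ is $aX$ plus an error with covariance $P-x(t_v)aa^\top$, where $a$ and $P$ are seeds.

We have $\mathrm{Cov}(V,X)=\gamma$, $\mathrm{Cov}(Y,X)=\Lambda\gamma+b$ and $\mathrm{Cov}(Y,V)=\Lambda Q$. In $\mathrm{Cov}(Y)$, the units contribute $\sum_vt_vJ_v$ plus terms free of $t$, which cancels the dependence of $R(t)$ on $t$. Each pair has covariance $P$. Hence **$\Sigma$ does not depend on $t$**.

*Base values.* Take $\gamma=(1,1,1)$, $Q_{jj}=10$, $Q_{12}=1/2$, $Q_{13}=1$ and $Q_{23}=0$. Then $0<h<1/2$ and $s>0$. Let the rows of $\Phi_v$ be $\cos(2\pi fi/37)$ and $\sin(2\pi fi/37)$ for $1\le i\le37$. The three groups use the frequencies
$$f\in\{1,6\},\qquad f\in\{10,14\},\qquad f\in\{8,11\}.$$
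Let the diagonals of $R^0$ and $P$ be a large constant, and let all other seeds be 1.

Restrict the seeds to a small box around these values. There, all the covariance matrices above are positive definite for Boolean $t$, all $s_i$ are positive, and the literal entries of $J_v$ are nonzero. Each condition involves boundedly many seeds, so the width of the box is an absolute constant.

*The graph.* For a satisfying $t$, the model $\mathcal M(t)$ has the following DAG $\mathcal G(t)$.

- In each unit, $X\to V_1,V_2,V_3$. If $t_v=0$, then $\mathrm{Cov}(V_1,V_2\mid X)=0$, and we add $V_1\to V_3\leftarrow V_2$. If $t_v=1$, we add $V_1\to V_2\leftarrow V_3$.
- Each member of a unit of $v$ points to all twelve associated group members. Each tag points to its group.
- In each group, delete the path edges of true literals, as (2) prescribes. The remaining paths have at most two edges. Orient a two-edge path toward its middle, and a single edge arbitrarily.

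This graph is layered, and its maximum degree is at most $3\cdot37\cdot4+1+2+3=450$. Every bare variable is a root with two latent children that have no other parent, so Assumption 3(b) holds.

A variable that points into a group from outside points to all of it. Consequently, the parameters of $\mathcal G(t)$ are birationally equivalent to the following *natural coordinates*:

- $(\gamma,Q)$ for each unit, and the tag variances;
- the regression coefficients of each group on the unit members that point to it;
- the entries of $R$ on the diagonal and on the surviving edges;
- the indicator parameters.

We need two lemmas. The first ties the 37 units of a variable together.

**Lemma 3.** *If the box is small enough and $\sum_{i=1}^{37}\delta_ib_ib_i^\top$ vanishes between different groups, then $\delta$ is a multiple of $(s_1,\dots,s_{37})$.*

*Proof.* The vector $(s_i)$ always solves this linear system. Since rank cannot drop under small perturbations, it suffices to show that the rank is 36 at the base values.

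There, $D_v$ is scalar and the rows of $\Phi_v$ are already orthogonal. Row operations inside groups do not change the solution set. So $\delta$ is orthogonal to every character of $\mathbb Z_{37}$ with frequency $\pm f\pm f'$, where $f$ and $f'$ belong to different groups. Up to sign modulo 37, the three pairs of groups give
$$\{4,8,9,11,13,15,16,17\},\quad\{2,5,7,9,10,12,14,17\},\quad\{1,2,3,6,12,15,16,18\}.$$
These sets cover $1,\dots,18$, so $\delta$ is constant. ∎

**Lemma 4.** *Let $t$ satisfy $\varphi$, and let $F$ be a minor of $\mathrm{Cov}(\mathbf V)$ that is not identically zero on $\mathcal G(t)$. Then its value in $\mathcal M(t)$ is a nonzero rational function of the seeds.*

*Proof.* It suffices to find real seeds at which all our formulas are defined and $F\ne0$. These seeds need not lie in the box or give positive variances.

*Step 1: a monomial uses few units.* Choose a monomial of $F$. By Fact 2, it contains at most 24 edges into the twelve group members associated with $v$. So we can choose twelve units of $v$ that have no edge to a group in this monomial. Do this for every $v$, and call the chosen units *idle*.

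Set the weights from idle units to groups to zero. The polynomial $F$ stays nonzero, and the covariance matrix becomes block diagonal. Hence $F$ restricts to
$$\pm F_0\prod_{i\text{ idle}}F_i,$$
where $F_i$ is a minor for unit $i$ with its indicators, and $F_0$ is a minor for the rest of the model. No factor is identically zero.

*Step 2: $s_i$ can diverge while $F_i$ stays nonzero.* Fix an idle unit, and let $C_U$ be its $4\times4$ covariance matrix. Together with its indicators, it has covariance $N\,\mathrm{diag}(C_U,\Omega)\,N^\top$. Here $\Omega$ is the diagonal matrix of indicator noise variances. After reordering, $N$ is block diagonal, with one square block for each latent variable and its indicators.

Expand $F_i$ by Cauchy–Binet. A nonzero minor of $N$ takes equally many rows and columns from every block. So the coefficient of each monomial in $\Omega$ is a polynomial in the indicator weights times a single minor of $C_U$. Choose a nonzero coefficient, and let $g$ be its minor. Wherever $g\ne0$, we can choose indicator parameters with $F_i\ne0$.

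If the submatrix defining $g$ omits some diagonal entry $Q_{jj}$, choose that $j$. Otherwise $g$ is $\det Q$ or $(x(t_v)-h)\det Q$, and we choose any $j$. Fix the other eight entries of $(\gamma,Q)$ generically. By the Schur complement formula,
$$h=\alpha+\frac{\beta}{Q_{jj}-\kappa},$$
where $\alpha,\beta,\kappa$ do not involve $Q_{jj}$, and $\det Q$ is a nonzero multiple of $Q_{jj}-\kappa$. Generically $\beta\neq0$ and the numbers $\alpha,x(0),x(1)$ are distinct, since this holds at the base values.

We can therefore solve $h=x(1-t_v)$ for $Q_{jj}$. At the solution, $\det Q\ne0$, $g\ne0$, and $u(t_v)$ is finite. The function $u(1-t_v)$ has a simple pole there. So $s\to+\infty$ as $Q_{jj}$ approaches the solution from one side.

*Step 3: idle units absorb the constraints.* Fix natural coordinates for the rest of the model with $F_0\ne0$, keeping its $(\gamma,Q)$ in the box. They determine $b_i$ and $\Lambda_i$ for all non-idle units.

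For each $v$, choose a target matrix $J_v$ supported on the diagonal and the literal edges. Choose its entries at false literals so that (2) gives the required entries of $R$. Make its diagonal so large that $J_v-\sum_{i\text{ not idle}}s_ib_ib_i^\top$ is positive definite. This difference is a $12\times12$ matrix, so it can be written as $\sum_{i\text{ idle}}z_iz_i^\top$. Choose the seeds in $R^0$, and those of the tags and indicators, to give the remaining required coordinates.

For idle units put $\Lambda_i=0$ and $b_i=z_i/\sqrt{s_i}$, and let their seeds approach the points from Step 2. Throughout this limit, $B_vD_vB_v^\top$ equals the positive definite target $J_v$, so $B_v$ arises from seeds. The regression coefficients on an idle unit are $u(t_v)\,b_i\,(1,-\gamma^\top Q^{-1})$, which tend to zero. Therefore $F\to\pm F_0\prod_iF_i\ne0$. ∎

**Completion of the proof.** Each covariance is a ratio of polynomials of bounded degree in the seeds. So each minor has a numerator of degree $O(n^2)$. There are at most $4^n$ minors and $2^m$ assignments.

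Draw each seed uniformly from $2^{c_0n}$ equally spaced rationals in its interval, for a large constant $c_0$. By Lemma 4, the Schwartz–Zippel lemma and a union bound, $\mathcal M(t)$ is rank-faithful for every satisfying $t$ with probability at least $0.99$. We compute $\Sigma$ using $t=0$. This proves items 1 and 2.

Suppose $t$ is the only satisfying assignment, and take any explanation of $\Sigma$. Two clauses share at most one variable, so the entries of (1) between two groups of $v$ involve only the units of $v$. By Lemmas 2(a) and 3, there is $t'\in\mathbb R^m$ with $\delta_i=(t_v'-t_v)s_i$ for the units of each $v$. Thus $R'=R(t')$.

By Lemma 2(b) and (2), every clause has a literal with $t'_v=\tau$. So any Boolean vector that agrees with $t'$ on its Boolean coordinates satisfies $\varphi$. Uniqueness forces $t'=t$. Hence $\delta=0$, and Lemma 2(c) proves item 3. ∎

### A.5 Proof of Theorem 2 and Corollary 1

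A uniquely satisfiable 3-CNF can be made regular by the method of Tovey (1984). Remove tautologies and repeated literals, and write each clause three times. Replace the occurrences of each variable by fresh copies, and join these copies in a cycle of implications. Each cycle has length at least three, so the result is regular. It has a unique solution, and its size is linear in the original number of clauses.

(a) Apply Proposition 1. By item 2, the skeleton reveals the solution, which can be checked. A randomized polynomial-time algorithm for uniquely satisfiable 3-CNFs implies $\mathrm{NP}=\mathrm{RP}$ (Valiant & Vazirani, 1986).

(b) We use two published results.

- If 3-SAT with at most one solution has randomized algorithms running in time $O(2^{\varepsilon N})$ for every $\varepsilon>0$, then so does 3-SAT (Calabro et al., 2008).
- For every $\varepsilon>0$, a 3-CNF on $N$ variables can be rewritten, in time $2^{\varepsilon N}N^{O(1)}$, as a disjunction of at most $2^{\varepsilon N}$ 3-CNFs on the same variables, each with $O_\varepsilon(N)$ clauses (Impagliazzo et al., 2001).

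If the original formula has a unique solution, some disjunct has exactly that solution. We can run a solver with a time limit on every disjunct and check its answers. Under rETH, there is consequently $\eta>0$ such that no randomized algorithm solves uniquely satisfiable regular formulas in time $O(2^{\eta m})$.

Suppose the algorithm in (b) exists, and run it on the output of Proposition 1. Read an assignment from each listed graph, using one fixed literal edge per variable. One of these assignments is within Hamming distance $c'k=37c'm$ of the solution. Searching all the corresponding Hamming balls takes time
$$2^{(37c'+\mathsf H(37c'))m}\,m^{O(1)},$$
where $\mathsf H$ is the binary entropy. For small $c'$ this is $O(2^{\eta m})$. A constant number of repetitions amplifies the success probability, giving a contradiction.

The positive part of Corollary 1 is Theorem 1(b). For the negative part, pad the instances above with disjoint copies of a fixed rank-faithful layered model without bare variables. For example, use a one-member group with two one-member parent units. Padding preserves rank faithfulness, because minors factor over components. It also leaves the proof of identifiability unchanged.

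Given $\varepsilon>0$, pad to $n=\Theta(2^{\varepsilon k})$. Then $k\le f(n)\log n$ for large $k$, and polynomial time means $2^{O(\varepsilon k)}$. For small $\varepsilon$ this gives the same contradiction. ∎

### A.6 Proof of Theorem 3

**Coordinates.** Every parent of $Y_1$ is a parent of $Y_2$. So we can parametrize Gaussian models on $\mathcal G_m$ by the following coordinates.

| Coordinate | Base value |
|---|---|
| $u=1/\mathrm{Var}$ of each bare root | $1$ |
| Covariances $b_{T_j}$ and $b_{U_j}$ with $(Y_j,Y_{j+1},Y_{j+2})$ | $(1,1,1)$ and $(1,2,-1)$ |
| $R_{jj}$ and $\rho=R_{12}$ | $10$ and $1$ |
| Total loadings of each pair | $(1,1)$ |
| Covariance $P$ of each pair | $P_{11}=P_{22}=5$, $P_{12}=2$ |
| Noise variances and total loadings for tags and pure children | $1$ |

The graph $\mathcal G_m-e$ corresponds to $\rho=0$. Let $\Theta_m$ be the box of radius $\varepsilon$ around the base values, for a small absolute constant $\varepsilon$.

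Choose $\lambda_j$ so that the $(1,3)$ entry of
$$N_j=\lambda_jb_{T_j}b_{T_j}^\top+b_{U_j}b_{U_j}^\top$$
is zero. At the base values, $\lambda_j=1$ and
$$N_j=\begin{pmatrix}2&3&0\\3&5&-1\\0&-1&2\end{pmatrix}.$$
Put $p_j=(N_j)_{12}=3+O(\varepsilon)$ and $q_j=-(N_j)_{23}=1+O(\varepsilon)$. From now on, place $N_j$ in rows and columns $j,j+1,j+2$.

**The alternative.** Set $t_1=\rho/p_1$ and $t_{j+1}=t_jq_j/p_{j+1}$, so that $0<t_j\le2^{-j}$. Increase $u_{T_j}$ by $\lambda_jt_j$ and $u_{U_j}$ by $t_j$, and replace $R$ by $R-\sum_jt_jN_j$. This leaves $\Sigma$ unchanged.

The new $R$ has diagonal entries above 5. Its only nonzero entry above the diagonal is $t_mq_m$, in position $(m+1,m+2)$. Setting this entry and its transpose to zero defines a model $\theta'$ on $\mathcal G_m-e$.

**Item 1.** For fixed $b$ and $\rho$, the map $\theta\mapsto\theta'$ translates the other coordinates. By Fubini's theorem, both models are rank-faithful for almost every $\theta$.

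Take any explanation of either model and apply Lemma 2(a). Entry $(j,j+2)$ forces $(\delta_{T_j},\delta_{U_j})=\tau_j(\lambda_j,1)$ for some real $\tau_j$. Entry $(m+1,m+2)$ forces $\tau_m=0$. For $j<m$, entry $(j+1,j+2)$ gives $\tau_jq_j=\tau_{j+1}p_{j+1}$. Hence $\delta=0$, and Lemma 2(c) gives identifiability.

**Item 2.** The following values hold up to $O(\varepsilon)$. In both models, $u\in[1,3/2]$. The edge $e$ has weight $\rho/R_{11}=1/10$. An edge inside a pair has weight $(2-1/u)/(5-1/u)\in[1/4,4/13]$. Every other weight has absolute value in $[2/3,3]$, and every noise variance lies in $[2/3,10]$.

**Item 3.** The matrix $E=\Sigma-\Sigma'$ is supported on the entries between the children of $Y_{m+1}$ and those of $Y_{m+2}$. So $\|E\|_F=O(2^{-m})$. The indicator errors alone give $\Sigma,\Sigma'\succeq I/2$. Bounding the Kullback–Leibler divergence by its symmetrization,
$$\mathrm{KL}\le\tfrac12\operatorname{tr}\big(\Sigma^{-1}E\,\Sigma'^{-1}E\big)\le2\|E\|_F^2=O(4^{-m})=O(2^{-k}).$$
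A test on $N$ samples that is correct with probability $2/3$ under both models requires total variation distance at least $1/3$. Pinsker's inequality then gives $N\cdot\mathrm{KL}\ge2/9$, so $N=\Omega(2^k)$. ∎
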